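# Honest and efficient inference for tensor response regression with unknown error scales

Claude

*Autonomous unpublished manuscript*

Robust tensor regression gives each observation a latent error scale and tries to imitate the weighted least squares oracle that knows these scales. We show that this can be done by convex programming, accurately enough for sharp inference, without a distribution for the scales.

Given the scales, the errors are Gaussian with a common, unknown, well-conditioned shape and $p\ge3$ entries. The scales are arbitrary within a known interval whose endpoints have ratio $2^T$. The design is arbitrary provided that the largest oracle leverage $h$ satisfies $hT\log(np)\to0$, where $n$ is the sample size.

We construct a polynomial-time estimator whose linear contrasts are asymptotically normal, uniformly in all dimensions. Its variance is $p/(p-2)$ times the oracle variance for spherical errors, and at most $1+O(1/p)$ times in general. The resulting confidence intervals have the corresponding asymptotic length. They also cover in every finite sample whenever the errors are independent and symmetric. For spherical errors and fixed $p$, the length ratio $\sqrt{p/(p-2)}$ is the best possible in the worst case over the scales, and no finite ratio is possible when $p\le2$.

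**Keywords and phrases:** Confidence intervals, Heteroskedasticity, Neyman–Scott problem, Reweighted least squares, Tensor t-distribution.

## 1. INTRODUCTION

In imaging studies each subject contributes an array, and some arrays are far noisier than others. Tensor response regression [13] relates such arrays to a vector of predictors. To allow for uneven quality, Wang, Zhang and Mai [18] model each error as a Gaussian array multiplied by a latent scale. Wang and Zhang [17] base their covariance-assisted low-rank estimator on a single reweighting step, in which each scale is imputed from a least squares residual. They observe that a large response makes the imputation easier. Their theory gives a convergence rate for t-errors with more than four degrees of freedom, a fixed number of predictors, and response dimension $p\gg\log n$.

The ideal behind any such reweighting is the oracle that knows the scales. It is natural to ask whether one can report confidence intervals nearly as short as the oracle's, with many predictors and no model for the scales. There are three obstacles. There are as many nuisance parameters as observations. Losses that adapt to the scales are non-convex. Finally, a bound on the overall error says little about one contrast when the number of predictors is almost the sample size.

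This article makes three contributions.

Firstly, we give an estimator that solves a short sequence of convex programs and needs no starting value. For $p\ge3$, and under the window and leverage conditions in the abstract, every contrast satisfies a Berry–Esseen bound whose constant is free of all dimensions. With balanced leverages, the number of predictors may be $o(n/(T\log(np)))$.

Secondly, we construct intervals with finite-sample coverage. Under the same conditions, their length is asymptotically $\sqrt{p/(p-2)}$ times the oracle's for spherical errors. For a large tensor response with unknown well-conditioned covariance, the ratio tends to one.

Thirdly, for spherical errors and fixed $p$, we prove a matching lower bound at every design satisfying the leverage condition. Three response entries are therefore necessary and sufficient for intervals of oracle order, uniformly over the scales.

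Section 2 fixes notation and Section 3 states the model. Section 4 describes the method, Section 5 gives the theory, and Section 6 relates it to earlier work. Section 7 discusses limitations. All proofs are in the Supplementary Materials that follow.

## 2. PREPARATIONS

### 2.1 Notation

A $p_1\times\cdots\times p_M$ response is identified with its vectorization in $\mathbb R^p$, where $p=\prod_mp_m$. The coefficient is a $q\times p$ matrix $B$, and a *contrast* is $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ with $A\ne0$. We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order. For positive definite $H$, let $\|D\|_H^2=\operatorname{tr}(D^\top HD)$. Its dual norm is $\|\cdot\|_{H^{-1}}$. Throughout, $L=\log(np)$.

The predictors $x_1,\dots,x_n\in\mathbb R^q$ are fixed, nonzero, and span $\mathbb R^q$. For a vector $v$ of positive variances, define

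$$V(v)=\Big(\sum_i\frac{x_ix_i^\top}{v_i}\Big)^{-1},\qquad h_i(v)=\frac{x_i^\top V(v)x_i}{v_i},\qquad h(v)=\max_ih_i(v).$$

The leverages $h_i(v)$ sum to $q$.

### 2.2 Robust tensor response regression

A tensor t-error [18] has the form $G_i^{-1/2}\Sigma^{1/2}Z_i$. Here $Z_i\sim N(0,I_p)$ and $G_i\sim\chi^2_\nu/\nu$ are independent, and $\Sigma=\Sigma_M\otimes\cdots\otimes\Sigma_1$.

The method of [17] first computes weighted least squares with weights $p/|r_i|^2$, where $r_i$ is the ordinary least squares residual. It then expands the result in the products of estimated eigenvectors of the $\Sigma_m$ and keeps the $R$ largest components.

## 3. MODEL

We condition on the scales and treat them as unknown constants:

$$Y_i=B^\top x_i+E_i,\qquad E_i=\sigma_i\Sigma^{1/2}Z_i,\qquad i=1,\dots,n,\tag{1}$$

where $\sigma_i>0$ and the $Z_i$ are independent $N(0,I_p)$. The scales may be related to the predictors in any way. Neither separability of $\Sigma$ nor low rank of $B$ is required.

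Write $V=V(\sigma^2)$ and $h=h(\sigma^2)$. The oracle estimates $\langle A,B\rangle$ with variance

$$s_0^2(A)=\operatorname{tr}(A^\top VA\Sigma).$$

Our estimator will have asymptotic variance $s^2(A)=\operatorname{tr}(A^\top VA\Omega)$, where, for $\zeta\sim N(0,\Sigma)$,

$$\Omega=J^{-1}\,\mathbb E\Big[\frac{\zeta\zeta^\top}{|\zeta|^4}\Big]J^{-1},\qquad J=\Sigma^{-1}\,\mathbb E\Big[\frac{\zeta\zeta^\top}{|\zeta|^2}\Big].$$

**Proposition 1.** *Let $p\ge3$ and $\kappa^{-1}I_p\preceq\Sigma\preceq\kappa I_p$. Then $\Sigma\preceq\Omega\preceq(1+C/p)\Sigma$, where $C$ depends only on $\kappa$. If $\Sigma=I_p$, then $\Omega=\frac p{p-2}I_p$.*

## 4. AN ESTIMATION METHOD BASED ON CONVEX PROGRAMS

We work with the loss $\sum_i\log(|Y_i-B^\top x_i|^2+t_i)$. The *floor* $t_i$ is kept well above the current squared error of the $i$th fitted value. For $p\ge3$, the loss is then convex, with high probability, on a region that contains both the current estimate and the truth. Minimizing over this region improves the estimate, which allows the floors to be lowered.

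**Algorithm 1.** The inputs are an upper bound $\sigma_+$ for the scales, an integer $T\ge1$, and $\epsilon\in(0,1)$. Put $\pi=\epsilon/T$.

1. Start from $u_i=1$. While some $i$ has $u_i<4^T$ and $h_i(u)>\epsilon^2\pi/L$, double $u_i$. Then set $t_i=p\sigma_+^2u_i$.
2. For $k=0,\dots,T$, form a batch $\mathcal I_k$ by taking each unused index independently with probability $\pi$. Let $\mathcal I_{T+1}$ contain the remaining indices. Report failure if the predictors in some batch do not span $\mathbb R^q$.
3. Let $\tilde B$ be weighted least squares on $\mathcal I_0$, with weights $1/t_i$.
4. For $k=1,\dots,T+1$, do the following.

   (a) Starting from $B^{(0)}=\tilde B$, perform $\lceil L/\epsilon\rceil$ updates
   $$B^{(j+1)}=\arg\min_{B'}\sum_{i\in\mathcal I_k}\frac{|Y_i-B'^\top x_i|^2}{|Y_i-B^{(j)\top}x_i|^2+t_i},\tag{2}$$
   subject to $|(B'-\tilde B)^\top x_i|^2\le\epsilon t_i$ for all $i\in\mathcal I_k$.

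   (b) Replace $\tilde B$ by the last iterate. Then set, for all $i\le n$,
   $$\hat H=\sum_{j\in\mathcal I_k}\frac{x_jx_j^\top}{|Y_j-\tilde B^\top x_j|^2+t_j},\qquad t_i\leftarrow\min\{t_i,\ \epsilon^{-2}L\,x_i^\top\hat H^{-1}x_i\}.$$
5. Output $\hat B=\tilde B$.

There are $(T+1)\lceil L/\epsilon\rceil$ problems of the form (2). Each is a convex quadratic program with convex quadratic constraints, and can be solved to any accuracy in polynomial time. We analyze exact solutions. The error bounds use only that each stage ends at a feasible point whose loss is within $(np)^{-3}$ of the constrained minimum.

For intervals we use Hartigan's subsample construction [10].

**Algorithm 2.** Fix a contrast $A$, a level $\alpha\in(0,1)$, and an integer $K$ with $\ell=\lfloor\alpha2^{K-1}\rfloor\ge1$.

1. Assign the observations independently and uniformly to $K$ groups.
2. Run Algorithm 1 on group $k$, and let $\xi_k$ be its estimate of $\langle A,B\rangle$.
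3. Compute the mean of the $\xi_k$ over each nonempty subset of $\{1,\dots,K\}$.
4. Output the closed interval $\mathcal C$ from the $\ell$th smallest to the $\ell$th largest mean. If a run failed, output $\mathbb R$.

## 5. THEORY

The constants $C$, $c$ and $\epsilon_0$ depend only on the number $\kappa$ below. The values of $C$ and $c$ may change between occurrences.

**(A1)** Model (1) holds with $p\ge3$ and $\kappa^{-1}I_p\preceq\Sigma\preceq\kappa I_p$.

**(A2)** Every scale lies in $[2^{-T}\sigma_+,\sigma_+]$.

**(A3)** $\epsilon\le\epsilon_0$ and $hTL\le\epsilon^5$.

For a fixed tensor order, the eigenvalue bounds in (A1) follow from those in [17]. The window in (A2) can be very wide, since only its logarithmic width enters (A3). Whenever $hTL\to0$, (A3) allows $\epsilon\to0$.

The first result needs (A2) and (A3) only for upper bounds on the scales. Extremely precise observations therefore do no harm.

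**Theorem 1.** *Assume (A1). Let $\bar\sigma_i\ge\sigma_i$ be any numbers for which (A2) and (A3) hold with $\bar\sigma$ in place of $\sigma$, and put $\bar V=V(\bar\sigma^2)$. There is an event $\mathcal E$ of probability at least $1-1/n$, on which Algorithm 1 does not fail, such that for every $A$ and $y\ge1$,*

$$P\big(\mathcal E,\ |\langle A,\hat B-B\rangle|>Cy\|A\|_{\bar V}\big)\le2e^{-y^2}.$$

The main results are the next two. Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\alpha/2)$. If Algorithm 1 fails, give $\hat B$ any value.

**Theorem 2.** *Under (A1)–(A3), every contrast satisfies*

$$\sup_y\Big|P\Big(\frac{\langle A,\hat B-B\rangle}{s(A)}\le y\Big)-\Phi(y)\Big|\le C\sqrt\epsilon.$$

**Theorem 3.**

*(i) Suppose only that $Y_i=B^\top x_i+E_i$, with independent errors that are symmetric about zero. Then $P(\langle A,B\rangle\in\mathcal C)\ge1-\alpha$ for every design and all inputs.*

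*(ii) For $\alpha,\beta\in(0,1)$ there are $K$ and $\epsilon_1>0$, depending only on $(\alpha,\beta,\kappa)$, with the following property. If (A1) and (A2) hold, $\epsilon\le\epsilon_1$, and $2KhTL\le\epsilon^5$, then*

$$P\big(\operatorname{length}(\mathcal C)\le(1+\beta)\,2z\,s(A)\big)\ge1-\beta.$$

The oracle interval has length $2z\,s_0(A)$. By Proposition 1, the asymptotic length ratio is $1+O(1/p)$ in general and $\sqrt{p/(p-2)}$ when $\Sigma=I_p$. The next theorem shows that the latter value cannot be lowered. We read $p/(p-2)_+$ as infinity when $p\le2$.

**Theorem 4.** *Fix $p\ge1$, $\Sigma=I_p$, $\alpha\in(0,1)$, and $\rho>0$ with $\rho^2<p/(p-2)_+$. There is $\Gamma=\Gamma(p,\rho)$ with the following property. Take any sequence of designs, contrasts $A$ and scales $\sigma^0$ for which $h((\sigma^0)^2)\log(2q)\to0$. No sequence of intervals for $\langle A,B\rangle$ satisfies both of the following, uniformly over $B$ and $\sigma_i\in[\sigma_i^0,\Gamma\sigma_i^0]$:*

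- *the coverage is at least $1-\alpha-o(1)$;*
- *the length is at most $2z\rho\,s_0(A)$ with probability $1-o(1)$.*

We now return to the setting of Section 2.2. The first corollary requires no moments of the response and no knowledge of $\nu$.

**Corollary 1.** *Let the errors be tensor t with any fixed $\nu>0$, and let $p$ and $\Sigma$ be as in (A1), with $\kappa$ fixed. Let $X$ be the design matrix and $h_0$ its largest unweighted leverage, and suppose that $h_0L^4\to0$. Run Algorithm 1 with $\sigma_+=e^{\log^2n}$, $T=\lceil3\log^2n\rceil$ and $\epsilon=(h_0L^4)^{1/6}$. For every sequence of contrasts,*

$$\frac{\langle A,\hat B-B\rangle}{\{\operatorname{tr}(A^\top(X^\top X)^{-1}A\Omega)\}^{1/2}}\Rightarrow N(0,1).$$

*If $p\to\infty$, then $\Omega$ may be replaced by $\Sigma$, so nothing is lost asymptotically by not observing the $G_i$.*

**Corollary 2.** *Assume the conditions of Theorem 1. Let $v_1,\dots,v_p$ be an orthonormal basis of $\mathbb R^p$, independent of the data. Obtain $\hat B_R$ by keeping the $R$ components $\hat Bv_jv_j^\top$ of largest norm. With probability at least $1-2/n$,*

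$$\|\hat B_R-B\|_F^2\le3\min_{|\mathcal J|=R}\sum_{j\notin\mathcal J}|Bv_j|^2+CRL\operatorname{tr}\bar V.$$

For the decomposition step of [17], the basis consists of products of eigenvectors estimated from a separate sample. The first term then accounts for the error in these eigenvectors.

## 6. COMPARISON

### 6.1 Robust tensor response regression

One reweighting step from ordinary least squares, as in [17], does not reach the oracle under our assumptions. Take $q=1$, $x_i=1$, fixed $p$, $\sigma_n=1$, and $\sigma_i=n^{-4}$ for $i<n$. The first $n-1$ residuals are all close to $-E_n/n$. Hence the last observation receives a fraction of about $n^{-3}$ of the total weight. The resulting error has order $n^{-3}$, while the oracle error has order $n^{-9/2}$. Here $h\asymp1/n$ and $T\asymp\log n$, so Theorem 2 applies.

The methods of [18] include asymptotic inference and sparse estimation within the t-model. They do not treat arbitrary scales.

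### 6.2 Unknown variances and other related methods

Neyman and Scott [14] studied a common mean with an unknown variance in each group. A factor of the form $p/(p-2)$ already appears there, with $p$ replicates per group. Lower bounds obtained by randomizing the nuisance parameters are also classical [2], and Theorem 4 follows that approach.

For a common mean with spherical errors, [3] attains the oracle rate, with the smallest variance omitted, when $p\gtrsim\log n$. The estimator of [6] does so up to logarithmic factors when $p\ge2$. Those results need neither a window nor a leverage condition, but they do not cover regression or give an exact constant. Observation-specific covariance matrices are treated in [8]. For scalar-response regression, see [15] and the study of polynomial-time methods in [5].

Several devices in Algorithm 1 have precedents. Decreasing smoothing parameters in reweighted least squares appear in [7], and coordinate-specific ones in [19]. Refinement on fresh batches is used in [1, 8]. Step 1 is a leverage-reducing reweighting of the kind studied in [4].

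Functional inequalities were used in [12] to analyze coordinates of convex M-estimators with many predictors. Here the loss is non-convex and the error scales are unequal and unknown. Our key step conditions on the norms of the $Z_i$. Both the estimator and its linearization remainder are then odd Lipschitz functions of the directions, on a set of high probability. This controls each contrast without a factor of $\sqrt q$.

## 7. DISCUSSION

Under (A1)–(A3), unknown scales cost an explicit factor in variance, this factor tends to one for large tensor responses, and it is attained in polynomial time.

Some questions remain. We do not know whether the factor $T$ can be removed from (A3) for a polynomial-time method. When $p$ is fixed and $\Sigma$ is unknown and non-spherical, we obtain the variance $\Omega$ but do not claim that it is optimal. The constants and the power of $\epsilon$ have not been optimized, and the method has not been tested numerically.

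## SUPPLEMENTARY MATERIALS

Since $h\ge1/n$, (A3) gives $n\ge\epsilon^{-5}T$. We decrease $\epsilon_0$ when necessary.

### S.1 Two concentration facts

The matrix Bernstein inequality [16] concerns independent, centered, symmetric $d\times d$ matrices $X_i$ with $\|X_i\|\le b$ and $\|\sum_i\mathbb EX_i^2\|\le v$. It states that

$$P\Big(\Big\|\sum_iX_i\Big\|>y\Big)\le2d\exp\Big(-\frac{y^2}{2v+2by/3}\Big).$$

In particular, if $d\le np$, $\delta\le1$ and $b,v\le C\delta^2/L$, then

$$\Big\|\sum_iX_i\Big\|\le C'\delta\quad\text{with probability at least }1-n^{-3}.\tag{3}$$

**Lemma 1.** *Let $U=(U_1,\dots,U_m)$ consist of independent uniform unit vectors in $\mathbb R^p$, with $p\ge3$. Suppose that $\mathcal G=-\mathcal G$, and that $f:\mathcal G\to\mathbb R$ is odd and $1$-Lipschitz for the Euclidean metric. Then*

$$P\big(U\in\mathcal G,\ |f(U)|>y\sqrt{6/p}\big)\le2e^{-y^2}.$$

*Proof.* Extend $f$ to a $1$-Lipschitz function $\tilde f$ on the whole product of spheres. The function $(\tilde f(U)-\tilde f(-U))/2$ is another such extension, and it has mean zero. The product has Ricci curvature $p-2\ge p/3$. A centered $1$-Lipschitz function on it therefore exceeds $r$ with probability at most $e^{-(p-2)r^2/2}$ [11]. ∎

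### S.2 One stage

Fix an index set $\mathcal R$, positive floors $t_1,\dots,t_n$, a matrix $\tilde B$, and $\pi'\in(0,1]$. Let $\mathcal I$ contain each element of $\mathcal R$ independently with probability $\pi'$. Run Step 4 on $\mathcal I$, and let $\hat D$ be the last iterate minus $B$. Define

$$w_i=\frac1{p\sigma_i^2+t_i},\qquad H=\pi'\sum_{\mathcal R}w_ix_ix_i^\top,\qquad\psi_i(r)=\frac r{|r|^2+t_i},\qquad J_i=\mathbb E\nabla\psi_i(E_i).$$

Let $\mathcal H$ be the operator $D\mapsto\pi'\sum_{\mathcal R}x_ix_i^\top DJ_i$, and put

$$S=\sum_{\mathcal I}x_i\psi_i(E_i)^\top,\qquad D^{\rm lin}=\mathcal H^{-1}S.$$

**Lemma 2.** *Assume (A1), $\epsilon\le\epsilon_0$, $n\ge\epsilon^{-5}$ and $\epsilon\le\delta\le\epsilon^{3/4}$. Suppose that $H$ is invertible and that, for all $i\le n$,*

$$Lx_i^\top H^{-1}x_i\le\delta^2t_i,\qquad|(\tilde B-B)^\top x_i|^2\le\epsilon t_i/4.\tag{4}$$

*There are $C_0=C_0(\kappa)\ge2$ and an event $\mathcal G$ of probability at least $1-4n^{-3}$ on which*

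$$\sum_{\mathcal I}w_ix_ix_i^\top\preceq2H,\qquad|\hat D^\top x_i|^2\le C_0Lx_i^\top H^{-1}x_i\quad(i\le n),\tag{5}$$

$$C_0^{-1}H\preceq\hat H\preceq C_0H.\tag{6}$$

*Moreover, for every $A$ and $y\ge1$, each of the following inequalities fails on $\mathcal G$ with probability at most $2e^{-y^2}$:*

$$|\langle A,\hat D\rangle|\le\frac{C_0y}{\sqrt p}\|A\|_{H^{-1}},\qquad|\langle A,\hat D-D^{\rm lin}\rangle|\le\frac{C_0\delta y}{\sqrt p}\|A\|_{H^{-1}}.\tag{7}$$

*Proof.* Let

$$F(D)=\tfrac12\sum_{\mathcal I}\log(|E_i-D^\top x_i|^2+t_i).$$

Then $\nabla F(0)=-S$ and $\mathbb E\nabla^2F(0)=\mathcal H$. Norms and eigenvalues of Hessians are taken relative to $\|\cdot\|_H$.

*Step 1: the Hessian at zero.* Put $\omega_i=(\sigma_i^2|Z_i|^2+t_i)^{-1}$. This is convex in $|Z_i|^2$ and concave in $|Z_i|^{-2}$. Since $\mathbb E|Z_i|^{-2}=1/(p-2)$, Jensen's inequality gives

$$w_i\le\mathbb E\omega_i\le3w_i.\tag{8}$$

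We also have

$$\nabla\psi_i(r)=\frac{I_p}{|r|^2+t_i}-\frac{2rr^\top}{(|r|^2+t_i)^2},$$

so $\|\nabla\psi_i(E_i)\|\le\min(t_i^{-1},\kappa\omega_i)$.

Work in an eigenbasis of $\Sigma$. By Gaussian integration by parts, $J_i$ is diagonal with entries

$$\mathbb E\frac{Z_{ik}^2}{|E_i|^2+t_i}.\tag{9}$$

Jensen's inequality, under the law tilted by $Z_{ik}^2$, bounds (9) below by $(\kappa(p+2)\sigma_i^2+t_i)^{-1}$. Thus $w_iI_p/(2\kappa)\preceq J_i\preceq3\kappa w_iI_p$, and the eigenvalues of $\mathcal H$ lie in $[c,C]$.

Consider the three random sums $\nabla^2F(0)$, $\sum_{\mathcal I}\omega_ix_ix_i^\top$ and $\sum_{\mathcal I}w_ix_ix_i^\top$, normalized by $H$. By (4), every summand has norm at most $\delta^2/L$. By (8), the variance parameters are at most $C\delta^2/L$. Hence (3) gives an event $\mathcal G_0$, of probability at least $1-3n^{-3}$, defined by

$$\|\nabla^2F(0)-\mathcal H\|\le C\delta,\qquad\tfrac12H\preceq\sum_{\mathcal I}\omega_ix_ix_i^\top\preceq4H,\qquad\tfrac12H\preceq\sum_{\mathcal I}w_ix_ix_i^\top\preceq2H.\tag{10}$$

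This event is unchanged when all errors change sign. On it, the Cauchy–Schwarz inequality gives, for any vectors $g_i\in\mathbb R^p$,

$$\Big\|\sum_{\mathcal I}x_ig_i^\top\Big\|_{H^{-1}}^2\le4\sum_{\mathcal I}\frac{|g_i|^2}{\omega_i}.\tag{11}$$

*Step 2: convexity.* Condition on $\mathcal I$ and on all the $|Z_i|$. The directions $U_i=Z_i/|Z_i|$ remain independent and uniform. The error $E_i$ lies on the ellipsoid

$$\mathcal S_i=\{\sigma_i|Z_i|\Sigma^{1/2}u:|u|=1\}.$$

The function $r\mapsto(|r|^2+t_i)^{1/2}$ is $1$-Lipschitz. Also, $\|\nabla^m\psi_i(r)\|\le C(|r|^2+t_i)^{-(m+1)/2}$ for $m=1,2$. Consequently, for $e\in\mathcal S_i$ and $|d|\le\sqrt{t_i}/2$,

$$c\omega_i\le\frac1{|e-d|^2+t_i}\le C\omega_i,\qquad\|\nabla\psi_i(e-d)-\nabla\psi_i(e)\|\le C\omega_i\frac{|d|}{\sqrt{t_i}}.\tag{12}$$

Define the compact, convex, symmetric set

$$\mathcal K=\{D:|D^\top x_i|\le2\sqrt{\epsilon t_i}\ \text{ for all }i\in\mathcal I\}.$$

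On $\mathcal G_0$, (10) and (12) imply that, for $D\in\mathcal K$,

$$\|\nabla^2F(D)-\mathcal H\|\le C\delta+C\max_{i\in\mathcal I}\frac{|D^\top x_i|}{\sqrt{t_i}}.\tag{13}$$

For small $\epsilon$, the function $F$ is therefore $c$-strongly convex on $\mathcal K$. Let $D^*=D^*(U)$ be its unique minimizer there. Since $F_{-U}(D)=F_U(-D)$, the map $D^*$ is odd.

*Step 3: contrasts of the minimizer.* Take $U,U'\in\mathcal G_0$. A shortest arc from $U_i$ to $U_i'$ gives a path in $\mathcal S_i$ from $E_i$ to $E_i'$, of length at most $C\omega_i^{-1/2}|U_i-U_i'|$. Integrating $\nabla\psi_i$ along this path and using (12) yields

$$|\psi_i(E_i-d)-\psi_i(E_i'-d)|\le C\omega_i^{1/2}|U_i-U_i'|.$$

By (11), $\|\nabla F_U(D)-\nabla F_{U'}(D)\|_{H^{-1}}\le C|U-U'|$ on $\mathcal K$.

Write $D=D^*(U)$ and $D'=D^*(U')$. Strong convexity and the two optimality conditions give

$$c\|D'-D\|_H^2\le\langle\nabla F_U(D')-\nabla F_{U'}(D'),\,D'-D\rangle.$$

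Thus $\|D^*(U)-D^*(U')\|_H\le C|U-U'|$. Lemma 1 now gives the first bound in (7), with $D^*$ in place of $\hat D$.

Apply this bound to each coordinate of each $D^{*\top}x_i$, with $y^2=5L$. We obtain an event $\mathcal G\subset\mathcal G_0$, of probability at least $1-4n^{-3}$, defined by the additional conditions

$$|D^{*\top}x_i|^2\le CLx_i^\top H^{-1}x_i\le C\delta^2t_i\qquad(i\le n).\tag{14}$$

This event is again symmetric. On it, $D^*$ is interior to $\mathcal K$, so $\nabla F(D^*)=0$.

*Step 4: the remainder.* On $\mathcal G$,

$$\mathcal H(D^*-D^{\rm lin})=Q(D^*,U),\qquad Q(D,U)=\mathcal HD-\nabla F_U(D)+\nabla F_U(0).$$

The matrices satisfying (14) form a convex set. On this set, (13) shows that $Q$ is $C\delta$-Lipschitz in $D$, from $\|\cdot\|_H$ to $\|\cdot\|_{H^{-1}}$.

For fixed $D$ in the same set, (12) bounds the derivative of $e\mapsto\psi_i(e-D^\top x_i)-\psi_i(e)$ on $\mathcal S_i$ by $C\delta\omega_i$. The paths of Step 3 and (11) therefore give

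$$\|Q(D,U)-Q(D,U')\|_{H^{-1}}\le C\delta|U-U'|.$$

It follows that $D^*-D^{\rm lin}$ is odd and $C\delta$-Lipschitz on $\mathcal G$. Lemma 1 gives the second bound in (7) for $D^*$.

*Step 5: the iterates.* By (4) and (14), the feasible set of (2), translated by $-B$, is contained in $\mathcal K$ and contains $D^*$. From a current point $D$, the update minimizes over feasible $D'$ the function

$$F(D)+\langle\nabla F(D),D'-D\rangle+\frac12\sum_{\mathcal I}\frac{|(D'-D)^\top x_i|^2}{|E_i-D^\top x_i|^2+t_i}.$$

This function is at least $F(D')$, by concavity of the logarithm. It is at most $F(D')+C\|D'-D\|_H^2$, by convexity of $F$, (10) and (12).

Put $g=F(D)-F(D^*)$, so that $\|D-D^*\|_H^2\le Cg$. Testing $D'=D+a(D^*-D)$ shows that the next gap is at most $(1-a+Ca^2)g$. For a small constant $a$, this is at most $(1-c)g$. The initial gap is at most $Cn$, by (12). After $\lceil L/\epsilon\rceil$ updates it is at most $(np)^{-3}$, and hence

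$$\|\hat D-D^*\|_H\le(np)^{-1}\le\delta/\sqrt p.$$

The bounds for $D^*$ thus transfer to $\hat D$. Finally, (6) follows from (10) and (12). ∎

### S.3 Proof of Theorem 1

*Initial floors.* Put $\bar u_i=4^T\bar\sigma_i^2/\sigma_+^2\in[1,4^T]$. If $u\le\bar u$ coordinatewise and $u_i>\bar u_i/2$, then

$$h_i(u)\le2h_i(\bar u)\le\frac{2\epsilon^5}{TL}\le\frac{\epsilon^2\pi}L.$$

Such a coordinate is not doubled. Hence $u\le\bar u$ throughout Step 1, and at its end $h(u)\le\epsilon^2\pi/L$. The initial floors satisfy

$$p\sigma_i^2\le t_i\le4^Tp\bar\sigma_i^2.$$

Reveal the batches and their errors in order. Let $\mathcal R_k$ be the unused set and $t^{(k)}$ the floors just before stage $k$, so that $t^{(0)}=t^{(1)}$. Given the past, these are fixed, and the errors in $\mathcal R_k$ have their original law. Define

$$H_k=\pi\sum_{\mathcal R_k}\frac{x_ix_i^\top}{p\sigma_i^2+t_i^{(k)}},\qquad a_k=\max_i\frac{Lx_i^\top H_k^{-1}x_i}{\epsilon^2t_i^{(k)}}.$$

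The preceding bounds give $a_0\le2$.

*Stage zero.* By (3), the last pair of inequalities in (10) holds for $\mathcal I_0$ and $H_0$, except with probability $n^{-3}$. Given such a batch, $(\tilde B-B)^\top x_i$ is $N(0,v_i\Sigma)$ with $v_i\le2x_i^\top H_0^{-1}x_i/p$. A Gaussian tail bound gives (5) at stage zero, except with a further probability $n^{-3}$, after enlarging $C_0$.

*Every stage satisfies (4).* Suppose that stage $k\le T$ succeeds, meaning that (5) holds and, if $k\ge1$, so does (6). The floors only decrease, so (5) gives $H_{k+1}\succeq(1-2\pi)H_k$. The floor update and (6) give

$$t_i^{(k+1)}\ge\frac{Lx_i^\top H_k^{-1}x_i}{\epsilon^2\max(a_k,C_0)}.\tag{15}$$

Thus $a_{k+1}\le\max(a_k,C_0)/(1-2\pi)$. Since $(T+1)\pi\le2\epsilon$, it follows that $a_k\le2C_0$ at every stage.

By (5) and (15), the new estimate satisfies

$$|(\tilde B-B)^\top x_i|^2\le2C_0^2\epsilon^2t_i^{(k+1)}\le\epsilon t_i^{(k+1)}/4.$$

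Lemma 2 therefore applies at the next stage, with $\delta=\sqrt{2C_0}\,\epsilon$. This includes the last stage, where $\pi'=1$ and $H=H_{T+1}/\pi\succeq H_{T+1}$.

*The floors become small.* Each index belongs to $\mathcal R_{T+1}$ independently, with probability at least $1-2\epsilon$. By (3), except with probability $n^{-3}$,

$$\sum_{\mathcal R_{T+1}}\frac{x_ix_i^\top}{\bar\sigma_i^2}\succeq(1-3\epsilon)\bar V^{-1}.\tag{16}$$

Put $b_k=\max_it_i^{(k)}/(p\bar\sigma_i^2)$. Since $\mathcal R_k\supset\mathcal R_{T+1}$, we have $H_k^{-1}\preceq2p(1+b_k)\bar V/\pi$. The floor update, (6) and (A3) now give, for $1\le k\le T$,

$$b_{k+1}\le\frac{2C_0L\,h(\bar\sigma^2)}{\epsilon^2\pi}(1+b_k)\le\gamma(1+b_k),\qquad\gamma=2C_0\epsilon^2.$$

As $b_1\le4^T$, we obtain $b_{T+1}\le(4\gamma)^T+2\gamma\le6\gamma$. At the last stage, therefore,

$$t_i\le C\epsilon^2p\bar\sigma_i^2,\qquad H^{-1}\preceq Cp\bar V.\tag{17}$$

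Let $\mathcal E$ be the intersection of (16) with the good events of all stages. Its complement has probability at most $C(T+2)n^{-3}\le1/n$. The theorem follows from (7) and (17). ∎

### S.4 Proofs of Proposition 1 and Theorem 2

Work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_k$. Let $W=Z^\top\Sigma Z$, and let $\mathbb E_k$ denote expectation under the standard normal law tilted by $Z_k^2$. Under this law the coordinates are independent and $|Z|^2\sim\chi^2_{p+2}$. Hence, for $p\ge3$,

$$cp^{-a}\le\mathbb E_kW^{-a}\le Cp^{-a},\qquad1\le a\le9/4.\tag{18}$$

Put $j_k(\tau)=\mathbb E_k(W+p\tau)^{-1}$ and $g_k(\tau)=\mathbb E_k(W+p\tau)^{-2}$. Then $\Omega$ is diagonal, with

$$\frac{\Omega_{kk}}{\lambda_k}=\frac{g_k(0)}{j_k(0)^2}=1+\frac{\operatorname{var}_k(1/W)}{(\mathbb E_kW^{-1})^2}.$$

*Proof of Proposition 1.* The lower bound is immediate. For $p\le6$, the upper bound follows from (18). For $p\ge7$, put $\mu=\mathbb E_kW\asymp p$. Then

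$$\operatorname{var}_k(1/W)\le\mu^{-2}\{\mathbb E_k(W-\mu)^4\}^{1/2}\{\mathbb E_kW^{-4}\}^{1/2}\le Cp^{-3},$$

which gives the upper bound. If $\Sigma=I_p$, then $j_k(0)=1/p$ and $g_k(0)=1/\{p(p-2)\}$. ∎

*Proof of Theorem 2.* Take $\bar\sigma=\sigma$ in Section S.3. Condition on a successful history before the last stage, including (16). Then $\tau_i=t_i/(p\sigma_i^2)\le C\epsilon^2$. By (9),

$$J_i=\sigma_i^{-2}\operatorname{diag}(j_k(\tau_i)),\qquad\operatorname{cov}\psi_i(E_i)=\sigma_i^{-2}\operatorname{diag}(\lambda_kg_k(\tau_i)).$$

We have $1-(1+x)^{-2}\le2x^{1/4}$ for $x\ge0$. By (18), replacing $\tau_i$ by zero therefore changes $j_k$ and $g_k$ by a relative amount of at most $C\sqrt\epsilon$.

Combine this with (16). Up to factors $1\pm C\sqrt\epsilon$ in the semidefinite order, $\mathcal H$ acts on column $k$ as $j_k(0)V^{-1}$, and column $k$ of $S$ has covariance $\lambda_kg_k(0)V^{-1}$. Distinct columns are uncorrelated. Consequently,

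$$\operatorname{var}\langle A,D^{\rm lin}\rangle=(1+O(\sqrt\epsilon))\,s^2(A).\tag{19}$$

Put $N=\mathcal H^{-1}A$ and $m_i=N^\top x_i$. Then $\langle A,D^{\rm lin}\rangle=\sum_{\mathcal I}m_i^\top\psi_i(E_i)$ is a sum of independent centered variables. We have

$$|m_i^\top\psi_i(E_i)|\le\kappa\,\omega_i^{1/2}|m_i^\top\Sigma^{1/2}U_i|.$$

The radius and the direction are independent, so (8) and $\omega_i\le1/t_i$ give

$$\mathbb E|m_i^\top\psi_i(E_i)|^3\le Cp^{-3/2}|m_i|^3w_i/\sqrt{t_i}.$$

By (4), $|m_i|\le\delta\sqrt{t_i}\,\|N\|_H$. Also $\sum_{\mathcal I}w_i|m_i|^2=\|N\|_H^2$. By (17) and Proposition 1,

$$\|N\|_H\le C\|A\|_{H^{-1}}\le C\sqrt p\,s(A).$$

The sum of the third absolute moments is thus at most $C\epsilon s^3(A)$. The Berry–Esseen theorem and (19) put $\langle A,D^{\rm lin}\rangle/s(A)$ within Kolmogorov distance $C\sqrt\epsilon$ of $N(0,1)$.

Finally, use the second bound in (7) with $y=\epsilon^{-1/2}$. It shows that $|\langle A,\hat D-D^{\rm lin}\rangle|\le C\sqrt\epsilon\,s(A)$, except with probability at most $2e^{-1/\epsilon}+4n^{-3}$. Unsuccessful histories have probability at most $1/n\le\epsilon^5$. ∎

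### S.5 Proof of Theorem 3

(i) Condition on all groups and batches. These determine whether a run fails, and we may assume that none does. Adding $B'^\top x_i$ to each response adds $B'$ to the output of Algorithm 1. Negating all responses negates the output. Hence, with $\theta=\langle A,B\rangle$, the variables $\xi_k-\theta$ are independent and symmetric.

For $\mathcal J\subset\{1,\dots,K\}$, let $\Lambda_{\mathcal J}$ be the sum of the $\xi_k-\theta$ with the signs in $\mathcal J$ reversed. The mean over a nonempty $\mathcal J$ is at most $\theta$ exactly when $\Lambda_{\mathcal J}\ge\Lambda_\emptyset$. If the lower endpoint exceeds $\theta$, then at most $\ell$ of the $2^K$ values $\Lambda_{\mathcal J}$ are at least $\Lambda_\emptyset$.

Given all $|\xi_k-\theta|$, the list of these values is fixed, and $\Lambda_\emptyset$ is a uniform draw from it. The event therefore has probability at most $\ell/2^K\le\alpha/2$. The upper endpoint is treated in the same way.

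(ii) First suppose that the $\xi_k$ are independent $N(0,K)$ variables, with average $\bar\xi$. The mean over $\mathcal J$ equals

$$\bar\xi+\frac1{2|\mathcal J|}\sum_ke_k(\xi_k-\bar\xi),$$

where $e_k=1$ on $\mathcal J$ and $e_k=-1$ elsewhere. For uniform $\mathcal J$, the $e_k$ are independent signs and $2|\mathcal J|/K\to1$. By the Lindeberg theorem, the conditional law of the second term tends almost surely to $N(0,1)$. The length of the interval thus tends to $2z$. Fix $K$ so large that this length is at least $(1+\beta)2z$ with probability less than $\beta/2$.

Now consider the actual estimators. By (3), except with probability $Kn^{-3}$, every group has information matrix between $(1\pm\epsilon)V^{-1}/K$. Its largest leverage is then at most $2Kh$, so Theorem 2 applies within each group.

Given such a partition, the variables $(\xi_k-\theta)/s(A)$ are independent, and each is within Kolmogorov distance $C\sqrt\epsilon$ of $N(0,K)$. The length is a continuous function of these $K$ variables. The claim follows by taking $\epsilon_1$ small enough. ∎

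### S.6 Proof of Theorem 4

Let $G$ have density proportional to $g^{-2}$ on $[\Gamma^{-2},1]$, independently of $Z\sim N(0,I_p)$. The vector $r=Z/\sqrt G$ has a smooth positive density with location score $\bar g(r)r$, where $\bar g(r)=\mathbb E(G\mid r)$. Its Fisher information is $\iota I_p$, where

$$p\iota=\mathbb E\{\bar g(r)^2|r|^2\}=\mathbb E\{G\,\bar g(r)|r|^2\}.$$

Thus $p\iota/\mathbb EG$ is the expectation of $\bar g(r)|r|^2$ when $G$ is instead drawn log-uniformly from $[\Gamma^{-2},1]$.

The quantity $\bar g(r)|r|^2$ is the mean of the density proportional to $y^{p/2-2}e^{-y/2}$ on $[\Gamma^{-2}|r|^2,|r|^2]$. Under the log-uniform law, these endpoints tend in probability to $0$ and $\infty$ as $\Gamma\to\infty$. The mean therefore tends to $(p-2)_+$. It is at most the lower endpoint plus a constant $C_p$, and so at most $|Z|^2+C_p$. Dominated convergence gives

$$\frac{\iota}{\mathbb EG}\to\frac{(p-2)_+}p.$$

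Fix $\Gamma$ such that $\rho^2\iota<\mathbb EG$.

Let $V_0=V((\sigma^0)^2)$, and normalize the contrast so that $\|A\|_{V_0}=1$. Draw $\sigma_i=\sigma_i^0/\sqrt{G_i}$ independently, and take $B=bV_0A$ with $b\in\mathbb R$. Then $\langle A,B\rangle=b$ and

$$Y_i/\sigma_i^0=bc_i+r_i,\qquad c_i=A^\top V_0x_i/\sigma_i^0.$$

The $r_i$ are independent copies of $r$. Also $\sum_i|c_i|^2=1$ and $\max_i|c_i|^2\le h((\sigma^0)^2)\to0$. This regression family is therefore locally asymptotically normal with information $\iota$. Hájek's local asymptotic minimax theorem [9] gives, for any estimators $\hat b$ and any $y>0$,

$$\limsup_n\inf_bP_b(|\hat b-b|\le y)\le2\Phi(y\sqrt\iota)-1.\tag{20}$$

By matrix Bernstein and the leverage assumption, $s_0^2(A)\to1/\mathbb EG$ in probability. Suppose that intervals with both stated properties exist, and let $\hat b$ be the midpoint. For every $y>z\rho/\sqrt{\mathbb EG}$, the left side of (20) is then at least $1-\alpha$. This forces $\rho^2\iota\ge\mathbb EG$, a contradiction. ∎

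### S.7 Proofs of the corollaries

*Corollary 1.* We have $P(G_i\le y)\le C_\nu y^{\nu/2}$, and $\max_iG_i\le C_\nu\log n$ with probability tending to one. Hence (A2) holds with probability tending to one.

Apply matrix Bernstein to the $G_i$ truncated at $C_\nu\log n$, whose mean tends to one. It shows that $V$ lies between $(1\pm o_P(1))(X^\top X)^{-1}$. Therefore, with probability tending to one,

$$hTL\le C_\nu h_0L^4=C_\nu\epsilon^6\le\epsilon^5.$$

Apply Theorem 2 conditionally on the $G_i$, and then Proposition 1. ∎

*Corollary 2.* Put $\eta=\max_j|(\hat B-B)v_j|$. Theorem 1 and a union bound over $pq$ contrasts give $\eta^2\le CL\operatorname{tr}\bar V$ with probability at least $1-2/n$.

Let $\hat{\mathcal J}$ be the selected set, and let $|\mathcal J|=R$. Pair each $j\in\mathcal J\setminus\hat{\mathcal J}$ with a distinct $k\in\hat{\mathcal J}\setminus\mathcal J$. The selection rule gives $|Bv_j|\le|Bv_k|+2\eta$. Hence

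$$\|\hat B_R-B\|_F^2\le R\eta^2+\sum_{j\notin\hat{\mathcal J}}|Bv_j|^2\le9R\eta^2+3\sum_{j\notin\mathcal J}|Bv_j|^2.\qquad∎$$
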